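# Survivor-complier effects per hour of waiting: sharp bounds and exact inference with a continuous treatment and a multi-level instrument

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under selection on treatment, the treatment exists only for units that pass a selection step, and the instrument also affects that step. Kennedy, Harris and Keele bounded the effect of prompt transfer to intensive care in such a study, after reducing both the waiting time and the number of free beds to binary variables. We ask what can be learned when neither is reduced. For an instrument with $K+1$ ordered levels, the answer is determined by a minimum over monotone staircases in the plane of waiting time and instrument level. This gives explicit, covariate-adjusted bounds on the mortality effect per unit of waiting saved, which are sharp for continuous waits. Intermediate instrument levels can shrink the identified set from the whole real line to an interval excluding zero. For a randomized instrument, a plug-in estimator has error $O(K/\sqrt n)$ with no smoothness or margin conditions. For the survivor-complier proportion, this rate is optimal up to a factor $\sqrt{\log K}$ when $K\le\sqrt n$. We also give a finite-sample, distribution-free test that survivor-compliers exist. Its null limit involves the largest eigenvalue of a Gaussian random matrix.

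## 1 Introduction

### 1.1 Hours of Waiting for the ICU

A patient accepted to an intensive care unit (ICU) may wait many hours for a bed. The number of free beds is a natural instrument for this wait. However, it also affects who is accepted, and a patient who is refused has no waiting time. Swanson et al. (2015) and Ertefaie et al. (2016) showed that this kind of selection invalidates the usual instrumental variable (IV) analysis. Kennedy, Harris and Keele (2019), hereafter KHK, bounded the effect among *survivor-compliers*. These are patients who are accepted regardless of the instrument but whose wait responds to it.

KHK use two indicators: whether the wait was under four hours, and whether more beds than average were free. The underlying data contain the wait and the occupancy themselves. How much waiting do free beds save the patients who would be accepted anyway, and how much does mortality change per hour saved?

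Dichotomizing affects both the assumptions and the information available. Exclusion for the binary treatment fails if cutting a wait from twelve hours to six affects mortality (Andresen and Huber, 2021). The loss of information is less obvious. Without selection, the effect among those who comply between two instrument levels is identified from those levels alone. With selection, we will see that the levels in between can determine its sign.

### 1.2 An Approach Without Dichotomizing

The closest explicit results use binary instruments. Rose and Shem-Tov (2021) give testable implications of the hypothesis that an instrument changes only whether units are treated, and not by how much. Kwon and Roth (2024) and Kroft, Mourifié and Vayalinkal (2024) bound stratum shares and within-stratum effects for an intermediate variable with finitely many values.

There are also general methods. Semenova, Khandamiryan and Korobka (2026) express sharp bounds for strata of unidentified size through conditional optimization problems, and estimate them efficiently under regularity conditions. Costa and Gunsilius (2026) allow continuous treatments and instruments. They approximate bounds by regularized optimal transport, with a central limit theorem at fixed discretization and regularization.

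We solve the optimization explicitly for selection on a continuous treatment, with any finite number of instrument levels. The solution links the problem to queues in series. Through this link we obtain finite-sample guarantees over the whole model, and we determine how many instrument levels a sample can support. The tools from queueing and random matrix theory are known and are credited where used. To our knowledge, the resulting bounds, test and minimax rates are new.

Section 2 defines the estimand and assumptions. Section 3 gives the bounds and the statistical results. Section 4 works through two examples, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2 Notation, Causal Estimand, & Identification

### 2.1 Notation

We observe $n$ independent copies of $(X,Z,S,W,Y)\sim\mathbb P$. Here $X$ is a vector of covariates, $Z\in\{0,\dots,K\}$ is an ordered instrument, and $S$ indicates acceptance. The wait $W$ and outcome $Y$ are defined only when $S=1$, and both are scaled to lie in $[0,1]$. We write $d=K+1\ge2$, and $(S^k,W^k,Y^k)$ for the potential values at level $k$.

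The data identify the sub-probability measures
$$P_k(B\mid x)=\mathbb P\{S=1,\ (W,Y)\in B\mid X=x,Z=k\}.$$
Let $G_k(t\mid x)=P_k(W\le t\mid x)$ and $\lambda_k(x)=G_k(1\mid x)$. We often suppress $x$.

### 2.2 Causal Estimand

*Survivors* are patients with $S^0=1$. The proportion of survivor-compliers at threshold $t$ is
$$\alpha(t)=\mathbb P(S^0=1,\ W^K\le t<W^0).$$
For $K=1$ and a four-hour threshold, this is the parameter $\alpha$ of KHK. Define
$$\Delta=\mathbb E\{S^0(W^0-W^K)\}=\int_0^1\alpha(t)\,dt,\qquad \beta=\mathbb E\{S^0(Y^K-Y^0)\},\qquad \psi=\beta/\Delta .$$
Thus $\psi$ is the change in survivors' mortality per unit of waiting saved. It is the average causal response of Angrist and Imbens (1995), restricted to survivors. For binary $W$ and $Z$ it is the estimand of KHK. In general, neither its numerator nor its denominator is identified.

### 2.3 Identification Conditions

**Assumption 1 (Consistency).** $S=S^Z$, and $(W,Y)=(W^Z,Y^Z)$ when $S=1$.

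**Assumption 2 (Positivity).** $\mathbb P(Z=k\mid X)>0$ for all $k$.

**Assumption 3 (Unconfoundedness).** Given $X$, the instrument is independent of $(S^k,W^k,Y^k)_{k=0}^K$.

**Assumption 4 (Monotonicity).** If $S^{k-1}=1$, then $S^k=1$ and $W^k\le W^{k-1}$.

**Assumption 5 (Exclusion).** Each patient has a response curve $Y(\cdot)$ with $Y^k=Y(W^k)$ whenever $S^k=1$.

**Assumption 6 (Instrumentation).** $\Delta>0$.

Compared with KHK, monotonicity is now required at every threshold, while the instrument may affect the outcome through the exact wait. A *compatible model* is a joint law of $X$, $Z$ and the potential values that satisfies Assumptions 1–4 and induces $\mathbb P$.

## 3 Bounds, Estimation, & Inference

### 3.1 Bounds

A *staircase* is a nonincreasing map $g:[0,1]\to\{0,\dots,K\}$. For a survivor, $k\mapsto g(W^k)$ is a nondecreasing map of $\{0,\dots,K\}$ into itself, so it has a fixed point. Every survivor therefore meets every staircase, in the sense that $g(W^k)=k$ for some $k$. The observed mass on a staircase limits how many survivors can pass through it. This suggests defining
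$$L(B\mid x)=\inf_g\Big[\sum_{k=0}^{K-1}P_k\{g(W)=k\mid x\}+P_K\{g(W)=K,\ (W,Y)\in B\mid x\}\Big].$$

The first theorem shows that there are no other restrictions on the unobserved measure
$$\nu(B\mid x)=\mathbb P\{S^0=1,\ (W^K,Y^K)\in B\mid X=x\}.$$

**Theorem 1.** *Under Assumptions 1–4, a kernel $\nu$ arises from a compatible model if and only if, for almost every $x$, it has total mass $\lambda_0(x)$ and $\nu(B\mid x)\le L(B\mid x)$ for all Borel $B$. Moreover, for every bounded measurable $f\ge0$, the maximum of $\mathbb E\{S^0f(W^K,Y^K)\}$ over compatible models is attained and equals*
$$V(f)=\mathbb E\int_0^\infty L(f>u\mid X)\,du .$$

The constant staircases $g\equiv0$ and $g\equiv K$ give $L(B)\le\lambda_0\wedge P_K(B)$. This is the trimming bound of Zhang and Rubin (2003) and Lee (2009), which KHK use for the intention-to-treat effect. The other staircases carry the information in the exact waits and the intermediate levels.

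To bound the ratio $\psi$ we use the linearization of Dinkelbach (1967). Let $f_c(w,y)=y+cw+\max(-c,0)$, which is nonnegative, and put
$$\Gamma(c)=V(f_c)-\mathbb E\int f_c\,dP_0(\cdot\mid X),\qquad \psi_u=\inf\{c\in\mathbb R:\Gamma(c)\le0\},$$
with $\inf\emptyset=\infty$. Let $-\psi_\ell$ be the same quantity computed for the outcome $1-Y$. Sharpness under exclusion uses the following condition on the observed distribution.

**Condition 1.** For almost every $x$, each $G_k$ is continuous and strictly increasing on $[0,1]$ with $G_k(0)=0$, and $G_0<G_1<\dots<G_K$ on $(0,1)$.

**Theorem 2.** *Under Assumptions 1–6, $\psi_\ell\le\psi\le\psi_u$ and*
$$\alpha_\ell(t):=\mathbb E\{P_0(W>t\mid X)-L(W>t\mid X)\}\ \le\ \alpha(t)\ \le\ \mathbb E[\{\lambda_0(X)\wedge G_K(t\mid X)\}-G_0(t\mid X)].$$
*Under Condition 1 these bounds are sharp. For each parameter, its bounds are its infimum and supremum over compatible models satisfying Assumptions 5–6, and every value strictly between them is attained.*

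Write $\Delta_\ell=\int_0^1\alpha_\ell(t)\,dt$. If $\Delta_\ell>0$, both bounds on $\psi$ lie in $[-1/\Delta_\ell,1/\Delta_\ell]$. The Appendix shows that $\Delta_\ell=0$ exactly when $dG_0\le dG_k$ for every $k$ and almost every $x$. So the bounds are finite as soon as some range of waits is less frequent at *any* level than at level 0. For $K=1$, the inequality $dG_0\le dG_1$ is one of the restrictions of Rose and Shem-Tov (2021).

### 3.2 Estimation

For the rest of Section 3 there are no covariates and $Z$ is uniform on its $d$ levels. This is the case when a randomized instrument is grouped at its quantiles, with ties broken at random. The plug-in estimator of $L(B)$ is
$$\widehat L(B)=\frac dn\min_g\#\{i:\ S_i=1,\ g(W_i)=Z_i,\ \text{and }(W_i,Y_i)\in B\text{ if }Z_i=K\}.$$
After sorting the waits, dynamic programming computes it in $O(nK)$ operations. Let $\widehat P_0$ put mass $d/n$ on each accepted patient with $Z_i=0$. Define $\widehat V$, $\widehat\Gamma$ and $\widehat\alpha_\ell$ by substitution.

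The minimizing staircase can be far from unique, so these functionals are not smooth. KHK exclude the corresponding ties through regularity conditions. The next result allows them.

**Theorem 3.** *Under Assumptions 1–4, for all $n$, all $K$ and every measurable $0\le f\le1$,*
$$-\frac{2d}{\sqrt n}\le\mathbb E\widehat V(f)-V(f)\le0,\qquad \operatorname{var}\widehat V(f)\le\frac{d^2}{4n}.$$
*In particular, $\widehat\alpha_\ell(t)$ has root mean squared error at most $3d/\sqrt n$. If $\Delta_\ell\ge\delta>0$, then*
$$\widehat\psi_u=-1/\delta+\operatorname{Leb}\{c\in[-1/\delta,1/\delta]:\widehat\Gamma(c)>0\}$$
*satisfies $\mathbb E|\widehat\psi_u-\psi_u|\le24d/(\delta^2\sqrt n)$, and similarly for $\psi_\ell$.*

A mean at one instrument level can be estimated with error $\sqrt{d/n}$. The larger error $d/\sqrt n$ comes from searching over staircases, and no estimator can avoid most of it.

**Theorem 4.** *Let $\mathcal R(n,K)$ be the minimax mean absolute error for estimating $\alpha_\ell(1/2)$, over distributions satisfying Assumptions 1–6 and Condition 1. There are universal constants $c_1>0$ and $K_0$ such that, for all $K\ge K_0$ and all $n$,*
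$$c_1\min\Big\{\frac K{\sqrt{n\log K}},\ \frac1{\log K}\Big\}\le\mathcal R(n,K)\le\frac{3(K+1)}{\sqrt n}.$$
*If $K\ge n^{1/2+\epsilon}$ for a fixed $\epsilon>0$, then $\liminf_n\mathcal R(n,K)>0$.*

With $K=n^a$ levels, uniformly consistent estimation of the sharp bound is therefore possible for $a<1/2$ and impossible for $a>1/2$.

### 3.3 A Test for Survivor-Compliers

A significant first stage does not show that survivor-compliers exist, because newly accepted patients could account for all of it. We now test the hypothesis $\alpha(t)=0$ directly.

Let $\zeta_1,\dots,\zeta_m$ be independent and uniform on $\{0,\dots,K\}$, and define
$$h_m=\min_{0\le\omega_1\le\dots\le\omega_m\le K}\#\{i:\zeta_i=\omega_i\},\qquad T_m=\#\{i:\zeta_i=0\}-h_m,$$
where the $\omega_i$ are integers. Let $q_m$ be the $1-\gamma$ quantile of $T_m$. It depends only on $m$, $K$ and $\gamma$.

**Theorem 5.** *Suppose Assumptions 1–4 hold and fix $t$. Let $N=\#\{i:S_i=1,W_i>t\}$ and $C=n\widehat\alpha_\ell(t)/d$.*

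*(a) With probability at least $1-\gamma$, at least $C-q_N$ of the sampled patients with $Z_i=0$ are survivor-compliers at threshold $t$. In particular, rejecting $\alpha(t)=0$ when $C>q_N$ gives a test of level $\gamma$, for every $n$ and $K$.*

*(b) If $G_0=\dots=G_K$ is continuous, then given $N=m$ the statistic $C$ has the law of $T_m$.*

*(c) For fixed $K$, as $m\to\infty$,*
$$\sqrt{d/m}\;T_m\rightsquigarrow\lambda_{\max}(H)-H_{11},$$
*where $H$ is a $d\times d$ matrix from the Gaussian unitary ensemble, normalized so that $\mathbb E|H_{ij}|^2=1$.*

The null hypothesis allows the instrument to change who is accepted and to shorten survivors' waits on either side of $t$. Parts (a) and (b) show that a completely irrelevant instrument is its least favorable case.

In that case, with $p=P_0(W>t)$, the limit of $\sqrt n\,\widehat\alpha_\ell(t)$ has mean $\sqrt{dp}\,\mathbb E\lambda_{\max}(H)$. Since $\mathbb E\lambda_{\max}(H)\sim2\sqrt d$, taking $p=1$ and applying Fatou's lemma shows that the constant 2 in Theorem 3 is best possible.

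## 4 Examples

### 4.1 One Intermediate Level Determines the Sign

Let $K=2$. At every level, mortality is 0 among patients with $W\le1/2$ and $1/2$ among the others. The sub-densities of the wait are as follows.

| Level | $w\le1/2$ | $w>1/2$ | $\lambda_k$ |
|---|---|---|---|
| 0 | 0.2 | 0.8 | 0.50 |
| 1 | 0.9 | 0.2 | 0.55 |
| 2 | 1.0 | 1.0 | 1.00 |

Condition 1 holds. Suppose first that level 1 is discarded. Survivors can then keep their level-0 distribution of waits, while their mass of deaths at level 2 ranges over $[0.15,0.25]$. Compatible models thus have $\Delta=0$ and $\beta=\pm0.05$. By Theorem 2, the identified set for $\psi$ is the whole real line.

With level 1 included, $\alpha_\ell(t)$ equals $(0.7t-0.05)_+$ for $t\le1/2$ and $0.6(1-t)$ afterwards. Hence $\Delta_\ell=39/280$. The survivors' mass of deaths $v$ is at most $0.1$, and $\beta=v-0.2$.

The pair $v=0$, $\Delta=\Delta_\ell$ is feasible and gives the lower bound. For given $v$, the largest $\Delta$ is $0.2-1.5v^2$. It is obtained by placing the deaths in $(1/2,1/2+2v]$ and the remaining survivors in $[0,1/2-v]$. The resulting ratio is largest at $v=0.1$. Therefore
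$$[\psi_\ell,\psi_u]=[-56/39,\,-20/37]\approx[-1.44,\,-0.54].$$

### 4.2 Both Refinements Can Be Needed

Let $K\ge2$ and $J=\lfloor K/2\rfloor$. Split $(1/2,1]$ into equal intervals $I_1,\dots,I_J$, numbered from right to left. Let $\sigma_j$ equal $1$ on the left half of $I_j$ and $-1$ on its right half. For $\theta\in[-1/2,1/2]^J$, set $Y\equiv0$ and take sub-densities
$$p_k(w)=\begin{cases}(k+1)/d,&w\le1/2,\\ \{1+\theta_j\sigma_j(w)\}/2,&w\in I_j\text{ and }k=2j-1,\\ 1/2,&\text{otherwise.}\end{cases}$$
On $[1/2,1]$ we have $G_k-G_{k-1}\ge1/(2d)-1/(16J)>0$, so Condition 1 holds. With $U$ uniform, the model $S^k=1(U\le\lambda_k)$, $W^k=G_k^{-1}(U)$ satisfies all the assumptions.

In computing $L(W>1/2)$ we may take $g=K$ on $[0,1/2]$. Thus
$$\alpha_\ell(1/2)=\sup_g\int_{1/2}^1\{p_0(w)-p_{g(w)}(w)\}\,dw=\frac1{8J}\sum_{j=1}^J|\theta_j|.\tag{1}$$
The last expression is the integral of $\max_k(p_0-p_k)$ over $(1/2,1]$. A staircase attains it by using level $2j-1$ on the lighter half of $I_j$. On the other half it uses level $2j-2$ if that half is on the right, and level $2j$ if it is on the left.

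With every $\theta_j=1/2$, at least $1/16$ of all patients are survivor-compliers. Levels 0 and $K$ alone give the lower bound zero, even with exact waits. So does the dichotomized wait, even with all levels, because $P_k(W>1/2)=1/4$ for every $k$.

## 5 Discussion

Under selection on treatment, exact doses and intermediate instrument levels carry information that a binary analysis cannot recover. The function $L$ describes this information exactly, and Theorems 3 and 4 give the statistical cost of using it.

Several limitations remain. If the wait has atoms, exclusion imposes further restrictions, so Theorem 2 is valid but need not be sharp. The extremal models may have steep response curves, and a bound on their slopes could narrow the interval. Theorem 4 leaves a logarithmic gap.

Finally, the identification results allow arbitrary covariates, but the finite-sample results do not. If covariate-dependent staircases are chosen on a separate sample, the resulting outer bounds are sums of ordinary adjusted means, to which the influence-function methods of KHK apply. This is the weak-duality strategy of Ji, Lei and Spector (2023). We have not determined how fast such bounds can approach the sharp ones.

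## 7 Appendix

Every staircase is a pointwise limit of staircases with rational breakpoints. By dominated convergence, the infimum defining $L$ can be taken over a countable set, so $L$ is measurable. Sub-distribution functions are extended by zero to $t<0$, and $F^{-1}(u)=\inf\{t:F(t)\ge u\}$.

### 7.1 Proof of Theorem 1

We begin with the simplest case of Tarski's fixed point theorem.

**Lemma 1.** *If $\phi:\{0,\dots,K\}\to\{0,\dots,K\}$ is nondecreasing, then $k^*=\min\{k:\phi(k)\le k\}$ is a fixed point.*

*Proof.* This is clear if $k^*=0$. Otherwise $k^*\ge\phi(k^*)\ge\phi(k^*-1)>k^*-1$. ∎

#### 7.1.1 The identified set

In a compatible model, $P_k$ is the conditional law of $(W^k,Y^k)$ on the event $S^k=1$. Monotonicity gives $G_0\le\dots\le G_K$. By Lemma 1, each survivor with $(W^K,Y^K)\in B$ has $g(W^k)=k$ for some $k$. A union bound gives $\nu(B)\le L(B)$. Taking $B=[0,1]^2$ and comparing with $g\equiv0$ also shows that $L([0,1]^2)=\lambda_0$.

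Since $L\le P_K$, the converse follows from the next lemma. Its recursion is the queueing map used by O'Connell and Yor (2002). The split into two classes follows the idea of the multi-line queues of Ferrari and Martin (2007).

**Lemma 2.** *Suppose that, for almost every $x$, the measure $\nu\le P_K$ has mass $\lambda_0$ and $\nu(W>t)\le L(W>t)$ for all $t$. Then $\nu$ arises from a compatible model.*

*Proof.* Fix $x$. Put $F_K(t)=\nu(W\le t)$ and define, going backwards,
$$F_{k-1}(t)=\inf_{s\le t}\{F_k(s)+G_{k-1}(t)-G_{k-1}(s)\}.$$
Let $R_k=G_k-F_k$, so that
$$R_{k-1}(t)=\sup_{s\le t}\{G_{k-1}(s)-F_k(s)\}.$$

Each $R_k$ is nondecreasing. For $k=K$ this holds because $\nu\le P_K$, and otherwise by the last display. By induction each $F_k$ is also nondecreasing. Indeed, let $t<t'$. In the infimum at $t'$, a term with $s\le t$ is at least the corresponding term at $t$. A term with $s>t$ is at least $F_k(t)\ge F_{k-1}(t)$.

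Both $F_k$ and $R_k$ vanish for $t<0$. Both are right-continuous, since they are nondecreasing with right-continuous sum. Taking $s=t$ gives $F_{k-1}\le F_k$. Also $G_{k-1}\le G_k$ gives $R_{k-1}(t)\le\sup_{s\le t}R_k(s)=R_k(t)$.

Unrolling the recursion,
$$F_0(1)=\inf_{s_K\le\dots\le s_1\le s_0=1}\Big[F_K(s_K)+\sum_{k=0}^{K-1}\{G_k(s_k)-G_k(s_{k+1})\}\Big].$$
Consider the staircase equal to $k$ on $(s_{k+1},s_k]$ and to $K$ on $[0,s_K]$. It shows that the sum is at least $L(W>s_K)\ge\lambda_0-F_K(s_K)$. Hence $F_0(1)\ge\lambda_0$. It follows that $R_0\equiv0$ and that every $F_k$ has mass $\lambda_0$.

Now draw $U$ uniform on $(0,1)$.

- If $U\le\lambda_0$, set $S^k=1$ and $W^k=F_k^{-1}(U)$ for all $k$.
- Otherwise set $S^k=1\{U-\lambda_0\le R_k(1)\}$, and $W^k=R_k^{-1}(U-\lambda_0)$ when $S^k=1$.

The orderings of the $F_k$ and $R_k$ give Assumption 4. The wait at level $k$ has sub-distribution $F_k+R_k=G_k$.

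For $k<K$, draw $Y^k$ from the conditional law of $Y$ given $W=W^k$ under $P_k$. At level $K$, use the conditional law under $\nu$ for survivors and under $P_K-\nu$ for the others. Finally, draw $Z$ independently given $X$. Every step is measurable in $x$. ∎

#### 7.1.2 The maximum

Since $\int f\,d\nu=\int_0^\infty\nu(f>u)\,du$, no compatible model exceeds $V(f)$.

For attainment, let $\mu(dx,dw,dy)=\mathbb P(dx)P_K(dw,dy\mid x)$. Write $d\nu=q\,dP_K$, where $q$ ranges over the convex, weak-* compact set $\{0\le q\le1\}\subset L^\infty(\mu)$. Consider multipliers
$$\tau(x,w)=b(x)+\sum_tb_t(x)1(w>t).$$
The sum is over finitely many rational $t\in[0,1)$, all coefficients are bounded and measurable, and $b_t\ge0$. Define
$$\mathcal L(q,\tau)=\int q(f-\tau)\,d\mu+\mathbb E\Big\{b\lambda_0+\sum_tb_tL(W>t\mid X)\Big\}.$$

If $\nu$ satisfies the hypotheses of Lemma 2, then $\inf_\tau\mathcal L=\int qf\,d\mu$. Otherwise the infimum is $-\infty$. Rational $t$ suffice because $\nu(W>t)$ is right-continuous and $L(W>t)$ is nonincreasing.

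The function $\mathcal L$ is affine in each argument. It is weak-* continuous in $q$ and continuous in the coefficients for the sum of their supremum norms. Sion's (1958) minimax theorem therefore gives $\max_q\inf_\tau\mathcal L=\inf_\tau\max_q\mathcal L$. It remains to show that $\max_q\mathcal L\ge V(f)$ for every $\tau$.

Take $q=1(f>\tau)$ and $a>\sup|b|$. The definition of $L$ gives $L(\emptyset)=0$ and $L(B)\le L(B')+P_K(B\setminus B')$. So for almost every $x$,
$$\begin{aligned}\int(f-\tau)_+dP_K+(a+b)\lambda_0+\sum_tb_tL(W>t)&=\int_{-a}^\infty\{P_K(f>u\ge\tau)+L(\tau>u)\}\,du\\&\ge\int_{-a}^\infty L(f>u)\,du\\&=a\lambda_0+\int_0^\infty L(f>u)\,du.\end{aligned}$$
Cancel $a\lambda_0$ and average over $X$. ∎

### 7.2 Proof of Theorem 2

#### 7.2.1 Bounds over compatible models

We have $\alpha(t)=\mathbb E\{P_0(W>t)-\nu(W>t)\}$, so its minimum is $\alpha_\ell(t)$ by Theorem 1. Also $\nu(W\le t)\le\lambda_0\wedge G_K(t)$. Equality holds for the part of $P_K$ of mass $\lambda_0$ with the shortest waits. The upper tails of this measure are no larger than those of the true $\nu$, so Lemma 2 applies to it. This gives the maximum of $\alpha(t)$.

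Next,
$$\beta-c\Delta=\mathbb E[S^0\{f_c(W^K,Y^K)-f_c(W^0,Y^0)\}].$$
Hence $\Gamma(c)$ is the maximum of $\beta-c\Delta$ over compatible models. These models are closed under mixing, and the true one has $\Delta>0$. It follows that $\Gamma(c)\le0$ if and only if $\beta/\Delta\le c$ in every compatible model with $\Delta>0$. So $\psi_u$ is the supremum of that ratio. Replacing $Y$ by $1-Y$ gives $\psi_\ell$.

Taking $f(w,y)=w$ in Theorem 1 shows that $\Delta_\ell$ is the attained minimum of $\Delta$. If it is zero, there is a model in which survivors have the same wait at every level, so $dG_0\le dG_k$ for all $k$. Conversely, these inequalities give $L(W>t)\ge P_0(W>t)$, and so $\Delta_\ell=0$.

#### 7.2.2 Imposing exclusion

Call a compatible model *strict* if $W^k<W^{k-1}$ whenever $S^{k-1}=1$. A strict model has $\Delta>0$. It also satisfies exclusion, by linear interpolation through the points $(W^k,Y^k)$.

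**Lemma 3.** *Under Condition 1, the kernel $\nu$ of any compatible model can be approximated in total variation, uniformly in $x$, by kernels of strict models.*

*Proof.* Fix $x$ and small $a,\eta>0$. Mark a patient if all of that patient's defined waits lie in $[2a,1-a]$ and an independent coin with success probability $1-\eta$ succeeds. The unmarked mass $\kappa$ tends to zero as $a,\eta\to0$.

Let $M_k$ be the sub-distribution function of the level-$k$ waits of marked patients. The indicator $1(S^k=1,W^k\le w)$ is nondecreasing in $k$. Counting only patients whose coin fails therefore gives
$$(G_k-M_k)-(G_{k-1}-M_{k-1})\ge\eta(G_k-G_{k-1}).\tag{2}$$

*Marked patients.* Replace each defined $W^k$ by $\phi_k(W^k)$, where $\phi_k(w)=G_k^{-1}\{G_k(w)-\epsilon_k\}$ and $\epsilon_0=0$. As $\epsilon_k\downarrow0$, the continuous increasing map $\phi_k$ tends to the identity uniformly and from below. We can therefore choose $\epsilon_K,\epsilon_{K-1},\dots,\epsilon_1>0$, in that order and arbitrarily small, so that
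$$a\le\phi_K<\dots<\phi_0\ \text{ on }[2a,1-a],\qquad \epsilon_k<\eta\min_{[a,1-a]}(G_k-G_{k-1}).$$
The new waits decrease strictly, since $\phi_k(W^k)\le\phi_k(W^{k-1})<\phi_{k-1}(W^{k-1})$.

Let $M_k'$ be their sub-distribution function. On the scale $G_k(w)$, we have translated a density bounded by one through a distance $\epsilon_k$. Hence $dM_k'\le dG_k$ and $0\le M_k'-M_k\le\epsilon_k1_{[a,1-a]}$.

*Unmarked patients.* The functions $Q_k=G_k-M_k'$ are continuous sub-distribution functions of mass at most $\kappa$. By (2) and the choice of $\epsilon_k$, they satisfy $Q_k>Q_{k-1}$ on $(0,1)$. Replace the unmarked patients by drawing $U$ uniform on $(0,\kappa)$ and setting $S^k=1\{U\le Q_k(1)\}$ and $W^k=Q_k^{-1}(U)$. These waits also decrease strictly, almost surely. The two groups together have marginals $G_k$.

*Outcomes.* Let $\bar q$ and $\bar q'$ be the old and new densities of the survivors' level-$K$ waits with respect to $dG_K$. Translation is continuous in $L^1$, so $\int|\bar q'-\bar q|\,dG_K\le2\kappa+o(1)$ as $\epsilon_K\to0$. With $q=d\nu/dP_K$, define $q'$ by
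$$q'=q\,\frac{\bar q'}{\bar q}\ \text{ if }\bar q'<\bar q,\qquad 1-q'=(1-q)\frac{1-\bar q'}{1-\bar q}\ \text{ if }\bar q'>\bar q,$$
and $q'=q$ otherwise. Then $0\le q'\le1$, its conditional mean given $W$ is $\bar q'$, and $\int|q'-q|\,dP_K=\int|\bar q'-\bar q|\,dG_K$. Draw the outcomes as in Lemma 2, using $q'dP_K$ in place of $\nu$.

All parameters can be taken rational. For each $x$, choose the first admissible tuple in a fixed enumeration that achieves the desired accuracy. This makes the construction measurable. ∎

By Lemma 3, imposing Assumptions 5–6 does not change the infima and suprema of Section 7.2.1. Models satisfying these assumptions are closed under mixing, and $\alpha(t)$ and $\psi$ are continuous along mixtures. Every intermediate value is therefore attained. ∎

### 7.3 Proof of Theorem 3

We need two lemmas. Estimates like the first are known for Young diagrams of random words (O'Donnell and Wright, 2017). We give a direct proof by comparison with a stationary system, in the manner of Aldous and Diaconis (1995).

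**Lemma 4.** *For all $m$, $\mathbb Eh_m\ge m/d-2\sqrt m$.*

*Proof.* The claim is trivial if $m\le d^2$. Otherwise let $\rho=1-d/\sqrt m$, and use the letters $\zeta_1,\dots,\zeta_m$ to drive $K$ queues in series. At a letter 0, a customer joins queue 1 with probability $\rho$. At a letter $k\ge1$, the first customer in queue $k$, if there is one, moves to the next queue, or leaves if $k=K$.

This is the uniformized chain of a tandem network with arrival rate $\rho$ and unit service rates. Independent geometric queue lengths, with probabilities $(1-\rho)\rho^j$, are stationary for it (Jackson, 1957). Start from this law. The expected number of departures is $m\rho/d$, and the expected number of initial customers is $K\rho/(1-\rho)$.

Each customer who both arrives and leaves uses positions $i_0<\dots<i_K$ with $\zeta_{i_k}=k$. Different customers use disjoint positions. Lemma 1, applied to $k\mapsto\omega_{i_k}$, shows that every nondecreasing word $\omega$ agrees with $\zeta$ at one of these positions. Thus
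$$\mathbb Eh_m\ge\frac{m\rho}d-\frac d{1-\rho}=\frac md-2\sqrt m.\qquad∎$$

**Lemma 5.** *Fix a compatible model and a set $B$. Tag each sampled patient with $S^0=1$ and $(W^K,Y^K)\in B$. Condition on which patients are tagged, say $m$ of them, and on all variables of the others. The tagged data can be coupled with a uniform word $\zeta$ of length $m$, whose letters are their instrument values in some order, so that every staircase has $g(W_i)=Z_i$ for at least $h_m$ tagged patients.*

*Proof.* Let $F_k$ now denote the distribution function of $W^k$ given that a patient is tagged. Monotonicity gives $F_0\le\dots\le F_K$. By Assumption 3, the tagged pairs $(Z_i,W_i)$ can be represented as $(Z_i,F_{Z_i}^{-1}(U_i))$, with all $Z_i$ and $U_i$ independent and uniform.

Relabel so that $U_1>\dots>U_m$, and set $\zeta_i=Z_i$. This is a uniform word. Given a staircase $g$, let
$$\omega_i=\min\{k:g(F_k^{-1}(U_i))\le k\}.$$
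The set on the right shrinks as $i$ increases, so $\omega$ is nondecreasing. Lemma 1 gives $g(F_{\omega_i}^{-1}(U_i))=\omega_i$. Hence $\zeta_i=\omega_i$ implies $g(W_i)=Z_i$. ∎

#### 7.3.1 Bias and variance

For a fixed staircase the empirical objective is unbiased, so $\mathbb E\widehat L(B)\le L(B)$.

For the other direction, Theorem 1 with $f=1_B$ provides a compatible model with $\nu(B)=L(B)$. We may generate the sample from this model. The number $m$ of tagged patients is then binomial with mean $nL(B)$. Lemmas 4 and 5 give
$$\mathbb E\widehat L(B)\ge\frac dn\,\mathbb E\Big(\frac md-2\sqrt m\Big)\ge L(B)-\frac{2d}{\sqrt n}.$$
Integrating over $B=\{f>u\}$ for $0\le u\le1$ proves the bias bound.

Changing one observation changes $\widehat V(f)$ by at most $d/n$. The bounded-differences form of the Efron–Stein inequality gives variance at most $d^2/(4n)$.

Also, $\int f\,d\widehat P_0$ is unbiased with variance at most $d/n$. So $\widehat V(f)-\int f\,d\widehat P_0$ has root mean squared error at most $(\sqrt{17}/2)\,d/\sqrt n+\sqrt{d/n}\le3d/\sqrt n$. Taking $f=1(w>t)$ gives the claim for $\widehat\alpha_\ell(t)$.

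#### 7.3.2 The ratio

We have $0\le f_c\le1+|c|$ and $\delta\le1$. For $|c|\le1/\delta$, the root mean squared error of $\widehat\Gamma(c)$ is therefore at most $s=6d/(\delta\sqrt n)$.

The function $\Gamma$ is a maximum of lines with slopes in $[-1,-\delta]$ and intercepts in $[-1,1]$. It therefore has a unique zero $\psi_u\in[-1/\delta,1/\delta]$, and $|\Gamma(c)|\ge\delta|c-\psi_u|$. The error of $\widehat\psi_u$ is at most the length of the subset of $[-1/\delta,1/\delta]$ where $1\{\widehat\Gamma>0\}\ne1\{\Gamma>0\}$. By Markov's inequality,
$$\mathbb E|\widehat\psi_u-\psi_u|\le\int_{\mathbb R}\min\Big\{1,\frac{s^2}{\delta^2x^2}\Big\}\,dx=\frac{4s}\delta=\frac{24d}{\delta^2\sqrt n}.\qquad∎$$

### 7.4 Proof of Theorem 4

The upper bound follows from Theorem 3. For the lower bound we apply the moment-matching method of Lepski, Nemirovski and Spokoiny (1999) to the family of Section 4.2.

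We use Lemma 1 of Cai and Low (2011), together with Bernstein's estimate for polynomial approximation of $|x|$ quoted there. These give a constant $c_0>0$ with the following property. For each even $r\ge2$, there are two laws on $[-1,1]$ with the same first $r$ moments whose mean absolute values differ by at least $c_0/r$.

Form two priors by setting $\theta_j=a\xi_j$, where $0<a\le1/2$ and the $\xi_j$ are independent draws from one of these laws.

#### 7.4.1 Separation

By (1), the prior means of $\alpha_\ell(1/2)$ differ by at least $\eta=c_0a/(8r)$. Its variance under either prior is at most $a^2/(256J)$. By Chebyshev's inequality, it lies within $\eta/4$ of its prior mean with probability at least $7/8$, provided $J\ge32r^2/c_0^2$.

#### 7.4.2 Total variation

The event $\{Z=2j-1,S=1,W\in I_j\}$ has probability $\pi=1/(4Jd)\le K^{-2}$. Let $n_j$ count the observations in it. Reveal all the data except, for these observations, which half of $I_j$ contains $W$. The revealed data have a law free of $\theta$. Given those data and $\theta$, the hidden signs $\sigma_j(W_i)$ are independent with means $\theta_j$.

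Relative to uniform signs, the signs $s_1,\dots,s_{n_j}$ in block $j$ have density $\prod_i(1+\theta_js_i)$. Expand this in the orthonormal basis of products of signs. After averaging over the priors, the coefficients of degree $l\le r$ agree, and those of degree $l>r$ differ by at most $2a^l$. By Cauchy–Schwarz, the total variation distance in block $j$ is at most $\{\sum_{l>r}\binom{n_j}la^{2l}\}^{1/2}$.

Now sum over blocks and apply Jensen's inequality, using $\mathbb E\binom{n_j}l\le(n\pi)^l/l!$. The two mixture laws of the sample satisfy
$$\mathrm{TV}\le J\Big\{\sum_{l>r}\frac{(n\pi a^2)^l}{l!}\Big\}^{1/2}.\tag{3}$$

Suppose (3) is at most $1/4$ and $J\ge32r^2/c_0^2$. Every test between the priors then has error probabilities summing to at least $3/4$. Apply this to the test that compares an estimator with the midpoint of the two prior means. Under one of the priors, the estimator must err by at least $\eta/4$ with probability at least $1/4$. Hence $\mathcal R(n,K)\ge\eta/16$.

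#### 7.4.3 Choice of parameters

Let $r$ be the least even integer with $r\ge2\log(4J)$, and let $a=\min\{1/2,\ K\sqrt r/(e\sqrt n)\}$. Then $n\pi a^2\le r/e^2$. Since $l!\ge(l/e)^l$, the sum in (3) is at most $\sum_{l>r}e^{-l}\le e^{-r}$. Thus $\mathrm{TV}\le Je^{-r/2}\le1/4$. The condition on $J$ holds for large $K$, and $\eta$ has the order stated in the theorem.

If $K\ge n^{1/2+\epsilon}$, then $n\pi\le K^{-b}$ with $b=4\epsilon/(1+2\epsilon)$. Take $a=1/2$ and a fixed even $r\ge4/b$. The sum in (3) is at most $K^{-br}$, so $\mathrm{TV}\le1/K$. Both requirements hold for large $n$, and $\eta$ is a positive constant. ∎

### 7.5 Proof of Theorem 5

(a) Apply Lemma 5 to the true model with $B=\{W>t\}$. An accepted patient with $Z_i=0$ and $W_i>t$ is either tagged or a survivor-complier at $t$. Let $N_c$ count the latter. The coupling gives $C\le N_c+T_m$.

Every tagged patient has $W_i>t$. So under the conditioning of Lemma 5, $N$ is fixed and $m\le N$.

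Adding a letter at the start of a word cannot decrease $T$. To see this, extend a minimizing $\omega$ by a leading zero, which raises the number of zeros in $\zeta$ and the number of agreements equally. Thus $T_m$ is stochastically no larger than $T_N$, and $\mathbb P(C-N_c>q_N)\le\gamma$. If $\alpha(t)=0$, then $N_c=0$ almost surely.

(b) We may take $g=K$ on $[0,t]$, so only the $N$ waits above $t$ enter $C$. These waits are distinct and independent of the instrument values. Listing the instrument values in decreasing order of wait gives a uniform word. Staircases evaluated at these waits give exactly the nondecreasing words.

(c) Let $N_k(s)$ count the letter $k$ among the first $\lfloor ms\rfloor$ letters. Then
$$T_m=N_0(1)-\min_{0=s_0\le\dots\le s_d=1}\sum_{k=0}^K\{N_k(s_{k+1})-N_k(s_k)\}.$$
By Donsker's theorem, the processes $-\sqrt{d/m}\,\{N_k(s)-ms/d\}$ converge jointly to $\mathbb B_k-\bar{\mathbb B}$. Here the $\mathbb B_k$ are independent standard Brownian motions and $\bar{\mathbb B}$ is their average.

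The displayed functional is continuous in the uniform norm. It is unchanged when a common function vanishing at zero is added to all coordinates. Hence $\sqrt{d/m}\,T_m\rightsquigarrow D_d-D_1$, where
$$D_j=\max_{0=s_0\le\dots\le s_j=1}\sum_{k=0}^{j-1}\{\mathbb B_k(s_{k+1})-\mathbb B_k(s_k)\}.$$
Baryshnikov (2001) proved that $(D_1,\dots,D_d)$ has the joint law of the largest eigenvalues of the leading principal submatrices of $H$. See Tracy and Widom (2001) for related limits for random words. In particular, $(D_1,D_d)$ has the law of $(H_{11},\lambda_{\max}(H))$. ∎
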